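# A Faster Deterministic Algorithm for the Shortest Path Problem with Nonnegative Integer Arc Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for the single-source shortest path problem in directed networks with nonnegative integer arc lengths, on a word RAM with multiplication. For a network with $n$ nodes, $m\ge n$ arcs and largest arc length $C$, it runs in

$$O\left(m\log^2\Big(2+\frac{n\lambda}{m}\Big)\right)\ \text{time},\qquad \lambda=\log\log\,(4+\min\{n,C\}).$$

In particular, the running time is $O(m(\log\log\log\min\{n,C\})^2)$. The redistributive heap of Ahuja, Mehlhorn, Orlin and Tarjan gives $O(m+n\sqrt{\log C})$, and the best previous deterministic bound is Thorup's $O(m+n\lambda)$. Our bound is asymptotically smaller than Thorup's whenever $m=o(n\lambda)$, and both are linear when $m=\Omega(n\lambda)$. It also improves on the $O(m\sqrt{\log\log n})$ expected time obtained from integer sorting. The algorithm does not sort the distances. It moves tentative distances through a nested system of buckets in bundles, and it uses paths of the network to form bundles that seldom have to be split.

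---

Work on shortest paths with integer arc lengths has followed two lines. The first keeps the algorithm of Dijkstra [1959] and improves its priority queue. It includes the redistributive heap of Ahuja, Mehlhorn, Orlin and Tarjan [1988], and it is limited by the cost of integer sorting. The second labels nodes out of order. It led Thorup [1999] to a linear-time algorithm for undirected networks, but its directed version, due to Hagerup [2000], did not overtake the best priority queues. In this paper we combine the two lines for directed networks.

The input is a directed network $G=(V,A)$, a source $s$, and an integer length $c_e\in[0,C]$ for each arc $e$. We write $n=|V|$ and $m=|A|$, and assume $m\ge n\ge4$. We seek the distance $d(v)$ from $s$ to each node $v$. A shortest path tree can then be found in $O(m)$ time.

Logarithms have base 2 unless another base is shown. Our model is the RAM with words of $w\ge\log(m+C)$ bits and unit-cost addition, subtraction, multiplication, comparison, shifts and Boolean operations. As usual, a fixed number of constants depending only on $w$ are available. Table 1 lists the principal earlier bounds.

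| # | Due to | Running time |
|---|---|---|
| 1 | Fredman and Tarjan [1987] | $O(m+n\log n)$ |
| 2 | Ahuja et al. [1988] | $O(m+n\sqrt{\log C})$ |
| 3 | Cherkassky, Goldberg and Silverstein [1997] | $O(m+n(\log C)^{1/3+\epsilon})$ expected |
| 4 | Raman [1997] | $O(m+n(\log C)^{1/4+\epsilon})$ expected |
| 5 | Hagerup [2000] | $O(m\log w)$ |
| 6 | Han and Thorup [2002] with Thorup [2007] | $O(m\sqrt{\log\log n})$ expected |
| 7 | Thorup [2004] | $O(m+n\lambda)$ |

*Table 1. Earlier bounds for directed networks.*

To our knowledge, the last two entries are the best published bounds. The algorithms of Duan et al. [2025, 2026] avoid sorting and allow real lengths, but their bounds are at least $m\sqrt{\log n}$. Our bound is $O(m\log^2(2+n\lambda/m))$. On sparse networks it replaces a cost of $\lambda$ per node by $\log^2\lambda$.

Our heap has $O(\log\log m)$ levels, and moving an item down one level costs $O(1)$. We therefore make the items bundles of tentative distances. Two tentative distances are bundled when short paths from their nodes meet. If they later fall into different buckets, some step of these paths has its ends on different sides of a bucket boundary, and that step pays for splitting the bundle. A node from which no short path can be continued does not need an accurate position in the heap, and we label it late.

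Several ingredients come from earlier work.

- Redistribution over buckets of geometrically varying width is that of Ahuja et al. [1988].
- Labeling out of order by length scales, and handling short arcs in topological order, come from Thorup [1999] and Hagerup [2000].
- Duan et al. [2025, 2026] define nested distance intervals by extracting batches of smallest labels. The second paper also represents a connected group by its smallest label and charges work to arcs whose ends become separated. It is the closest precedent for our bundles.
- Our clusters resemble those of Edmonds [1967], and our rebuilding schedule follows Bentley and Saxe [1980] and Eppstein [1994].

The new point is that the groups are maintained without examining each node at each level. We use two published results without proof.

**F1.** (Pătraşcu and Thorup [2014].) A set of $w^{O(1)}$ integers of $O(w)$ bits can be maintained deterministically with $O(1)$ time per insertion, deletion, predecessor query and successor query. We call this a *fusion set*. Most significant bits can also be found in $O(1)$ time (Fredman and Willard [1993]).

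**F2.** (Han and Thorup [2002].) A set of $k$ distinct integers of $O(w)$ bits can be partitioned deterministically, in $O(k)$ time, into an ordered sequence of sets $X_1<X_2<\cdots$, each of size at most $\sqrt k$.

## 1. Clusters and Delayed Labeling

This section describes the algorithm in terms of three properties of the heap. The heap itself is built in Sections 2 and 3.

We delete the nodes not reachable from $s$, keeping $n$ and $m$ as upper bounds. We make all lengths positive by replacing $c_e$ with $n'c_e+1$, where $n'$ is the least power of 2 with $n'\ge n$. Dividing the new distances by $n'$ and rounding down recovers the old ones. Set

$$h=\left\lceil\log\Big(2+\frac nm\lceil\log\log m\rceil\Big)\right\rceil,\qquad g=16^h,\qquad K=16g^3 .$$

Then $K=w^{O(1)}$. Our aim is a running time of $O(mh^2)$. Fix an integer $\Lambda=O(w)$ with $K^\Lambda>1+\sum_e c_e$.

### 1.1. Properties of Clusters

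A node is *temporary* until its distance is determined, and *permanent* afterwards. The nodes are partitioned into *clusters*, initially singletons. A cluster is *small* if it has fewer than $g$ nodes, and *large* otherwise. Each cluster $X$ has a *scale* $b(X)$, initially 0. We write $b(v)$ for the scale of the cluster containing $v$.

An arc $e$ has scale $\mathrm{sc}(e)=\lfloor\log_Kc_e\rfloor$ and a *priority* $p(e)$, initially $\mathrm{sc}(e)$. It is *live* if its ends are temporary and lie in different clusters. A small cluster may have a *pointer*, which is a live arc leaving it. A pointer is removed when it ceases to be live. We use three operations.

- **CHOOSE$(X)$** applies to a small cluster without a pointer. A live arc $e$ of least priority leaving $X$ becomes its pointer, and $b(X):=p(e)$. If there is no such arc, $b(X):=\Lambda$.
- **RAISE$(X)$** applies when the pointer $e$ of $X$ enters a cluster $Y$ with $b(Y)>b(X)$. It sets $p(e):=b(Y)$ and removes the pointer.
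- **CONTRACT** applies to a cycle of at most $2g$ pointers whose clusters have equal scales. It replaces these clusters by their union, which has that scale and no pointer.

Induction on the operations gives the following properties.

**C1. Scale property.** Scales and priorities never decrease. Every live arc $e=(u,v)$ satisfies $b(u)\le p(e)\le\max\{\mathrm{sc}(e),b(v)\}$, and $b(u)=p(e)$ if $e$ is a pointer.

**C2. Diameter property.** A cluster $X$ has fewer than $2g^2$ nodes and is strongly connected by arcs of scale at most $b(X)$.

### 1.2. The Algorithm Using Heap Operations

Let $\eta=2^{-\lceil\log m\rceil}$, and give the arcs distinct multiples $\varphi_e\in[0,1)$ of $\eta$. When $u$ becomes permanent, each arc $e=(u,v)$ with $v$ temporary generates the *key* $d(u)+c_e+\varphi_e$, whose *head* is $v$. Keys are distinct fixed-point numbers of $O(w)$ bits. A key is *useful* if its head is temporary and no smaller key with that head has been generated.

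The algorithm has a *clock* $T$. A new key $x$ is inserted in the heap if $x\ge T$, and is *released* otherwise. The heap also releases keys.

Let $\mathrm{next}_k(x)$ be the least multiple of $K^k$ greater than $x$. A released key $x$ with head $v$ is discarded if it is not useful. Otherwise it is filed at the *tick* $(\mathrm{next}_k(x),k)$, where $k=b(v)$. Ticks are ordered lexicographically. The first component of a tick is its *time*, and a tick at which keys are filed is *pending*.

```
algorithm SHORTEST-PATH;
begin
   T := 1; make s permanent with label 0 and generate its keys;
   while the heap is nonempty or a tick is pending do
   begin
      while the earliest pending tick (τ, k) has τ ≤ T do TICK(τ, k);
      UPDATE;
      T := min {NEXT, time of the earliest pending tick};
   end;
end;
```

UPDATE reorganizes the heap and returns a number NEXT $>T$. The procedure TICK$(\tau,k)$ has three steps. Let $\Delta=K^k$, and let $H$ be the network formed by the temporary nodes of scale $k$ and the arcs of scale less than $k$ between them.

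1. Remove the keys filed at the tick. For each such key $x$ that is useful and has its head in $H$, make the head a *seed* with *offset* $\lfloor x\rfloor-(\tau-\Delta)$. Release the other keys again.
2. Let $\delta(v)$ be the least sum of the offset of a seed and the length of a path in $H$ from that seed to $v$. Using Lemma A1 of the Appendix, find a set $U$ with $\{\delta<\Delta\}\subseteq U\subseteq\{\delta<2\Delta\}$. Compute the corresponding distances within $H[U]$ by taking its strong components in topological order and running Dijkstra's algorithm with a binary heap in each.
3. Make each node with $\delta(v)<\Delta$ permanent, with label $\tau-\Delta+\delta(v)$. Then generate the keys of these nodes.

The cluster operations are performed only within UPDATE, in *rounds*. A round belongs to a *dyadic* interval $J=[a,a+|J|)$, meaning that $|J|$ is a power of 2 and $a$ is a multiple of $|J|$. Its *grain* is the integer $\ell$ with

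$$K^{\ell+1}\le|J|<K^{\ell+2}.$$

The grain will always be less than $\Lambda$. During the round, a cluster is *light* if its scale is less than $\ell$. We put $J^+=[a,a+\tfrac54|J|)$. The heap will have the following properties.

**H1. Clock property.** Every key in the heap is at least $T$.

**H2. Round property.** The round for $J$ takes place when $T=a$, and it operates only on light clusters. Of two rounds at the same time, the later has its interval contained in that of the earlier.

**H3. Raise property.** Suppose RAISE is applied to a pointer $(u,v)$ entering $Y$. Then either (i) $Y$ is not light and $d(u)<a+\frac54|J|$, or (ii) the pointer lies on a cycle of at most $2g$ pointers on which $Y$ has the largest scale.

### 1.3. Accuracy and Cost of the Labeling

For a temporary node $v$, define the tick $\mathrm{due}(v)=(\mathrm{next}_{b(v)}(d(v)),\,b(v))$.

**Lemma 1.** *Each tick is executed at most once, when $T$ equals its time. It labels precisely the temporary nodes due at that tick, and labels them correctly. Whenever UPDATE is called, every temporary node is due at a time greater than $T$. At termination all nodes are permanent.*

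**Proof.** Assume that the labels assigned so far are correct. Let $v$ be temporary, and let $u_1,\dots,u_r=v$ be the nodes following the last permanent node on a shortest path to $v$.

Consider an arc $(u,u')$ between two of these nodes. If its scale is at least $b(u)$, then $\mathrm{next}_{b(u)}(d(u))\le d(u)+K^{b(u)}\le d(u')$, so $\mathrm{due}(u)<\mathrm{due}(u')$. Otherwise $b(u')\ge b(u)$, by C1 or because the nodes share a cluster, and so $\mathrm{due}(u)\le\mathrm{due}(u')$.

The useful key of $u_1$ has integer part $d(u_1)$. If it is in the heap, then by H1 the time of $\mathrm{due}(v)$ exceeds $T$. Otherwise, since scales never decrease, it is filed at a tick no later than $\mathrm{due}(u_1)\le\mathrm{due}(v)$. This proves the last two assertions.

Now let $(\tau,k)$ be the earliest pending tick, with $\tau\le T$. By the preceding paragraph no temporary node is due earlier. Hence every node of $H$ has $d\ge\tau-\Delta$, the offsets lie in $[0,\Delta)$, and a node of $H$ is due at this tick exactly when $d<\tau$.

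If $v$ is due at this tick, so are $u_1,\dots,u_r$. Their path then lies in $H$, and $u_1$ is a seed with offset $d(u_1)-(\tau-\Delta)$. Thus $v$ receives the label $d(v)$. No other node is labeled, since $\tau-\Delta+\delta(v)\ge d(v)$ for every $v$ in $H$.

Finally, a key is never filed at a tick earlier than its head is due. So keys filed during a tick go to later ticks, and keys filed during UPDATE go to times greater than $T$. The clock never passes a pending tick, and the first assertion follows. ∎

In a round, $a=T$ is a multiple of $K^b$ for every light scale $b$. Lemma 1 therefore gives a third property of clusters.

**C3. Stability property.** In the round for $J$, every temporary node $v$ of a light cluster has $d(v)\ge a$. Hence the scale of a temporary node $v$ does not change once $T>d(v)$.

**Lemma 2.** *All ticks together take $O(mh)$ time, apart from $O(m)$ filings and heap insertions and the removal of pointers.*

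**Proof.** When a key is removed from its tick, the clock exceeds the key. By C3, each key is therefore filed at most twice.

Suppose that $\delta(v)<2\Delta$ at the tick $(\tau,k)$ and that $v$ remains temporary. Then $d(v)<\tau+K^k$. Scales do not change between ticks of equal time. So the next tick whose network contains $v$ has a later time and a scale at least $k$. Its time is at least $\tau+K^k$, and it labels $v$. Each node thus lies in at most two of the sets $\{\delta<2\Delta\}$, and Lemma A1 takes $O(m)$ time in total.

It remains to show that a strong component $S$ of $H$ has fewer than $g$ nodes, so that each binary heap operation costs $O(h)$. Suppose $|S|>1$, so that $k\ge1$. The first operation to give a node of $S$ a scale of at least $k$ was CHOOSE$(X)$ for a small cluster $X$. If $S\not\subseteq X$, then an arc of $S$ left $X$ and was live at that time. By C1 its priority was less than $k$, a contradiction. ∎

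**Lemma 3.** *Each arc is raised at most twice. There are $O(m)$ cluster operations, they create $O(m)$ pointers, and they take $O(mh)$ time.*

**Proof.** Let $e=(u,v)$ be raised to priority $k$ at time $T_1$, and next raised at time $T_2$. At the second raise, $b(u)=k<b(v)$. We claim that

$$T_1<T_2\qquad\text{and}\qquad d(u)<T_2+K^{k+2}.\tag{1}$$

Suppose the first raise is of type H3(i), in a round of grain $\ell$. Then $k\ge\ell$, so by H2 scale $k$ is not light again at time $T_1$. Also $d(u)<T_1+K^{\ell+2}$. This gives (1).

Suppose it is of type H3(ii). The other arcs of the cycle have scale at most $k$. If their ends were all still temporary at the second raise, then C1, applied around the cycle, would give $b(v)\le\max\{k,b(u)\}=k$. So one of these ends, say $z$, became permanent between the raises. At any one time the ticks precede the rounds, so $T_1<T_2$. Also $d(z)<T_2$. The clusters of the cycle have fewer than $2g^2$ nodes together, so C2 gives $d(u)\le d(z)+2g^2K^{k+1}$. Again (1) holds.

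Suppose there is a third raise, at time $T_3$. Then $T_2<T_3$, by (1) applied to the second raise, and $T_3\le d(u)$ by C3. The second and third raises occur in rounds of grain greater than $k$, so $T_2$ and $T_3$ are multiples of $K^{k+2}$. This contradicts (1).

Each arc is therefore chosen at most three times. A cluster of scale $\Lambda$ is never light, and there are fewer than $n$ contractions. This bounds the number of operations.

Each cluster keeps its outgoing arcs in lists, one per priority, indexed by a fusion set. CHOOSE discards the arcs it finds to be no longer live. CONTRACT moves the nodes and arcs of the other clusters into the structure of the one with most nodes. Each move at least doubles the size of the cluster concerned, so a node or arc moves $O(h)$ times. In particular, the cluster of a node can be found in $O(1)$ time. ∎

## 2. The Nested Redistributive Heap

We next describe how keys are stored and redistributed. The rounds are left to Section 3.

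### 2.1. Properties of the Heap

The heap consists of nested intervals of two alternating kinds, *ranges* and *buckets*. We call both *windows*. The outermost range is $[1,2K^\Lambda)$.

Call a dyadic interval $J=[a,a+|J|)$ in a range $R$ *admissible* if $|J|=\eta$, or if $|J|>\eta$ and $[a,a+2|J|)\subseteq R$. The buckets of $R$ are its maximal admissible intervals, and they partition $R$. For example, if $\eta$ were 1, the buckets of $[9,32)$ would be

$$[9,10),\ [10,12),\ [12,16),\ [16,24),\ [24,28),\ [28,30),\ [30,31),\ [31,32).$$

A range has $O(1)$ buckets of each width. The bucket of $[l,r)$ containing $x$ is found in $O(1)$ time from the most significant bits of $r-x$ and of $x\ \mathrm{XOR}\ (l-\eta)$. If $|J|>\eta$, the interval of width $|J|/2$ following $J$ is admissible. This gives the next property.

**R1. Overlap property.** If $J$ is a bucket of $R$ with $|J|>\eta$, then $J^+$ lies in the union of $J$ and the next bucket of $R$.

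A *0-bundle* is a key. For $1\le t\le h$, a *$t$-bundle* is a set of 1 to 16 $(t-1)$-bundles, its *children*. We call $t$ its *tier*. Each bundle records its least and greatest key. An $h$-bundle has at most $g$ keys.

To *split* a bundle at a number $\theta$, we replace it by two bundles, one holding its keys below $\theta$ and one holding the rest. Children with keys on both sides are split recursively. Nothing is done if all keys lie on one side. The time is proportional to one plus the number of bundles created.

An *item* of the heap is either an $h$-bundle or a single *loose* key. Items are compared by their least keys.

Define

$$\mu_0=16K^2,\qquad \mu_{q+1}=2^{\lfloor\frac54\log\mu_q\rfloor},\qquad N_q=\mu_q^3/8,\qquad M_q=4g\mu_{q+1}^2 .$$

Since $\sqrt{\mu_q}\ge64g^3$, we have

$$M_q\le N_q/(2g^2).\tag{2}$$

Let $L$ be the least index with $N_L\ge m$. Then $L=O(\log\log m)$, and so

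$$n(L+1)=O(2^hm).\tag{3}$$

Every range has a *level*, which its buckets share. The outermost range has level $L$.

The *open* windows form a nested chain. Each key is stored in the innermost open window containing it, and new keys enter as loose keys. A range stores its items in lists, one for each nonempty unopened bucket, indexed by a fusion set. When a bucket is opened, it *receives* the keys of its list. Later it receives the new keys that are stored directly in it.

The *rank* of an open bucket of level $j$ is the least $q\ge j$ such that it has received at most $N_q$ keys. Thus ranks never exceed $L$.

- A bucket of rank 0 releases the keys it receives.
- A bucket of rank $q\ge1$ keeps its items in the queue of Lemma A2, with parameter $\mu_q$. The operation PULL of this queue returns a number $r$ and removes all items less than $r$. There are between 1 and $4\mu_q^2$ of them.

We call each unit increase of the rank above $j$ a *promotion*, including increases at the moment of opening. On promotion a bucket breaks its bundles into loose keys and rebuilds its queue.

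### 2.2. The UPDATE Operation

```
procedure UPDATE;
begin
   close every window whose right end is at most T;
   repeat
      let I be the innermost open window;
      if I is a bucket with a nonempty queue then
      begin
         PULL, obtaining r; r := min {r, right end of I};
         open the range R = [T, r), with level rank(I) − 1;
         turn each pulled loose key into an h-bundle with one key;
         split the pulled bundles at r and return the upper parts to the queue;
         split the lower parts at the bucket boundaries of R and store them in R;
      end
      else if I is a range whose first nonempty bucket J has left end ≤ T then
      begin
         open J;
         if the list of J contains bundles then ROUND(J);
         let J receive the keys of its list;
      end;
   until neither case applies;
   if I is a range with a nonempty bucket
      then NEXT := left end of the first such bucket
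      else NEXT := right end of I;
end;
```

ROUND$(J)$ releases some keys of the bundles in the list of $J$ and regroups the others into $h$-bundles. It ignores loose keys. To split a bundle at bucket boundaries, we repeatedly split it at the right end of the bucket containing its least key.

Each return of an upper part to a queue is accompanied by the departure of a key. So a queue of rank $q$ has at most $2N_q=\mu_q^3/4$ insertions, as Lemma A2 requires.

The choice of NEXT preserves H1. Bundles are placed in a bucket only when its range is opened, and the clock then stops at the left end of that bucket. Thus its round takes place at $T=a$. Windows opened in one call are nested. This proves the statements about time in H2.

Two windows that intersect are ancestor and descendant in the nesting. From now on, "inside" refers to this relation.

### 2.3. Good and Bad Ranges

A range of level $j$ is *bad* if some bucket inside it ever reaches rank $j+1$. Otherwise it is *good*. A round is good or bad according to the range of its bucket. These notions are used only in the analysis.

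**R2. Descent property.** Every range strictly inside a good range has a smaller level.

**Lemma 4.** *The sum of $N_q$ over all promotions from a rank $q$ to $q+1$ is $O(m)$. The bad ranges together contain $O(m/g^2)$ keys at their openings.*

**Proof.** A range of level $j$ opens with at most $M_j$ keys. Suppose one of its buckets is promoted from rank $q\ge j$. By (2), more than $N_q/2$ of the keys this bucket has received were never received by an earlier bucket. The numbers $N_q$ grow at least geometrically, so the first statement follows.

Charge a bad range of level $j$ to the first bucket inside it that reaches rank $j+1$. That bucket has level at most $j$, so it is promoted from rank $j$. If two ranges of level $j$ are nested, the parent of the inner one had rank $j+1$ before the inner one opened. Hence each promotion is charged at most once, and (2) gives the second statement. ∎

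## 3. Forming the Bundles

A round follows pointers from the least keys of its bundles and groups the bundles whose paths meet. We cannot afford to follow the pointers one at a time, so we keep a hierarchy of shortcuts.

### 3.1. Properties of Segments

For each tier $t\in\{1,\dots,h\}$, divide the levels $L,L-1,\dots,0$ into *$t$-blocks* of $2^{h-t}$ consecutive levels. The last block may be shorter. Tier $t$ *restarts* at the highest level of each $t$-block. Tier $h$ restarts at every level, and when a tier restarts, so do all higher tiers.

Let $J$ be a bucket, and let $j^*$ be the highest level of the $t$-block containing its level. The *$t$-anchor* of $J$, and of its round, is the innermost bucket of level $j^*$ among $J$ and its ancestors. Levels fall by at most one from a range to the next range inside it. So the anchor exists, and the buckets after it on the chain to $J$ have levels below $j^*$. It follows that the $t$-anchor determines the $(t-1)$-anchor. An array giving the innermost open bucket of each level supplies anchors in $O(1)$ time.

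The *elements* are all clusters that have ever existed, a singleton being identified with its node. There are fewer than $2n$ of them. They form a graph $F$ in which each element has at most one outgoing *edge*.

- A cluster absorbed by CONTRACT has an edge to the cluster that absorbed it.
- A cluster with pointer $(u,v)$ has an edge to the node $v$, labeled with the scale of the cluster.

Each new pointer counts as a new edge, so $O(m)$ edges ever exist. An element is *light* if the present cluster containing it is light. For the analysis, its *value* $\mathrm{val}(y)$ is the largest distance of a node in $y$.

A *0-segment* is an edge of $F$. A *$t$-segment*, of tier $t$, is a list of 1 to 16 consecutive $(t-1)$-segments, its children. Each segment has at most one parent. It records its tail, its head, its number of edges, and the least and greatest labels of its pointers. For each element $y$ we keep $\mathrm{top}(y)$, the segment of highest tier with tail $y$.

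All elements of a segment are light exactly when its labels are below the grain and its head is light. We can test this in $O(1)$ time.

For $t\ge1$, a $t$-segment also records the $t$-anchor of the round that made it. It is *current* if this is the $t$-anchor of the present round. Edges are always current. Segments will be built only from current children, so all descendants of a current segment are current.

To *dissolve* a segment is to delete it and its ancestors. Whenever an edge is removed from $F$, we dissolve its parent, if it has one.

### 3.2. The WALK Operation

The following procedure makes $\mathrm{top}(y)$ current and parentless.

```
procedure EXPOSE(y);
begin
   while top(y) is not current do dissolve top(y);
   while top(y) has a parent π do
      if π is current then cut π at y else dissolve π;
end;
```

To *cut* $\pi$ is to divide its list of children just before $\mathrm{top}(y)$. The two parts keep the anchor of $\pi$. They replace $\pi$ in its parent, which is handled in the next iteration, or in the list $W$ below.

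```
procedure WALK(v, i);
begin
   W := empty list; y := v;
   loop
      if y has no outgoing edge then exit with outcome sink;
      EXPOSE(y); σ := top(y);
      if σ has tier i then exit with outcome junction;
      if σ is in W then exit with outcome cycle;
      if W has at least g edges then exit with outcome long;
      if some element of σ is not light then exit with outcome blocked;
      append σ to W; y := head of σ;
   end;
   for t := 1 to i do
      divide each maximal run of (t−1)-segments in W into groups of 16,
      the last possibly smaller, and replace each group by a new t-segment;
   perform the action for the outcome;
end;
```

We call the **for** loop *packing*. The actions are as follows.

- *Sink.* Here $y$ is a cluster without a pointer. If it is small, call CHOOSE$(y)$.
- *Blocked.* The first edge of $\sigma$ whose head is not light is a pointer. Apply RAISE to it.
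- *Cycle.* The part of $W$ from $\sigma$ onward is a cycle. If its labels are all equal, apply CONTRACT. Otherwise take a pointer with the greatest label, and apply RAISE to the nearest preceding pointer on the cycle that has a smaller label.

The other outcomes require no action.

The pointer to be raised is located before packing, by scanning $W$ and descending through $O(h)$ segments with the help of the recorded labels. Packing uses a doubly linked list and starts at the lowest tier present, so its time is proportional to the number of segments it creates.

A walk *visits* $v$ and all elements of the segments in $W$. A segment has at most $g$ edges, so a walk has fewer than $2g$ edges.

### 3.3. The ROUND Operation

```
procedure ROUND(J);
begin
   let i0 be the lowest tier that restarts at the level of J;
   dismantle the bundles of J down to tier i0 − 1;
   for i := i0 to h do                                    {stage i}
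   begin
      for each (i−1)-bundle β do
      begin
         while β is nonempty and its least key is not useful
               or has a head that is not light do
            split that key off β and release it;
         if β is nonempty then WALK(head of the least key of β, i);
      end;
      group the (i−1)-bundles into i-bundles;
   end;
end;
```

In stage $i$, the $t$-anchor is $J$ itself for all $t\ge i$. Hence no segment of tier above $i$ is current, and the current $i$-segments are those made in this stage. In particular, every segment appended to a walk is packed.

The grouping uses the undirected graph $\Gamma$ whose edges are the current $i$-segments at the end of the stage. Its vertices are their ends and the starting nodes of the walks. In each component of $\Gamma$ we take a spanning tree and list the bundles in depth-first order of their starting nodes. We divide each list into groups of 16, the last possibly smaller. These groups are the $i$-bundles.

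For the analysis, the least keys of two consecutive members of a group form an *$i$-link*. The *route* of the link is the tree path between the heads of the two keys. Distinct $i$-segments share no edge, so an edge of $F$ lies on at most two routes of a stage.

**Lemma 5.** *Every element visited in the round for $J$ has its value in $J^+$. Properties H2 and H3 hold.*

**Proof.** All visited elements are light, so the operations apply only to light clusters. This completes H2.

A visited element contains either the starting node or the head of a pointer of the walk. That node is temporary, so by C3 the element has value at least $a$.

The starting node has a key in $J$, so its value is less than $a+|J|$. By C1 and C2, an edge between light elements increases the value by less than $2g^2K^\ell$. Over at most $2g$ edges the increase is less than

$$4g^3K^\ell=K^{\ell+1}/4\le|J|/4 .$$

This proves the first statement. The same estimate applies to the cluster raised in a blocked walk, since it is reached from $v$ through fewer than $2g$ such edges. This gives H3(i). A raise on a cycle satisfies H3(ii). ∎

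## 4. Complexity of the Algorithm

The running time is governed by the numbers of bundles and segments created. We show that each is $O(tm)$ in tier $t$.

### 4.1. Counting Visits

**Lemma 6.**

*(a) Walks in bad rounds make $O(m)$ visits in total.*

*(b) The good rounds visiting a given element occur in nonincreasing order of level, at most two per level. The range of each equals or lies inside the ranges of the earlier ones. Within one $t$-block their $t$-anchor changes at most twice.*

*(c) There are $O(m)$ pairs consisting of an element or edge and the 1-anchor of a round in which a walk passes through it.*

**Proof.** (a) Only the keys with which a range opens take part in its rounds. A round makes at most $h$ walks per key, each with at most $2g$ visits. Now apply Lemma 4.

(b) A round with a visit has $|J|>\eta$. By Lemma 5 and R1, the ranges of all rounds visiting $y$ contain $\mathrm{val}(y)$, so they are nested. By R2 the good ones have strictly decreasing levels.

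In any one range, only the bucket containing $\mathrm{val}(y)$ and the bucket before it can visit $y$. Their rounds precede those of the inner ranges containing $\mathrm{val}(y)$. This proves the first two statements.

At most two of the rounds have the highest level of a given block. The other rounds in the block lie inside the good range of the first of them, which contains no bucket of that highest level. They therefore share an anchor.

(c) Bad rounds contribute $O(m)$ pairs by (a). By (3) there are $O(m/n)$ 1-blocks. So by (b), the 1-anchor changes $O(m/n)$ times over the good rounds visiting an element. The edges leaving one element exist at disjoint times, and there are $O(m)$ edges in all. ∎

An *ending* is a pair consisting of a stage and an element at which some walk of that stage stops with an outcome other than junction.

**Lemma 7.** *There are $O(m)$ endings, and the graphs $\Gamma$ have $O(m)$ components in total.*

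**Proof.** Lemma 3 bounds the endings followed by a cluster operation, and Lemma 6(a) bounds those in bad rounds. The others are at large clusters or belong to long walks. By Lemma 6(b), an element is visited in at most $2h(L+1)$ stages of good rounds.

Large clusters are never contracted, so there are at most $n/g$ of them.

During stage $i$, a current $i$-segment is dissolved only when an edge is removed. This affects $O(m)$ walks in all. The unaffected long walks of a stage share no edges at its end, so each has at least $g$ edge tails of its own.

The remaining endings therefore number $O(nh(L+1)/g)$. This is $O(m)$ by (3), since $g\ge h2^h$.

Now follow the growth of $\Gamma$ during a stage. A walk adds a component only if it produces a new ending. A cut subdivides an edge of $\Gamma$. The removal of an edge of $F$ deletes at most one edge of $\Gamma$. The second statement follows. ∎

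### 4.2. Counting Bundles

A $t$-link is *broken* if its two keys are separated by a split of the $t$-bundle in which it was made, or of a part of that bundle.

**Lemma 8.** *For each $t$, only $O(m)$ $t$-links are broken.*

**Proof.** Bad rounds make $O(m)$ links. The release of a key breaks at most two $t$-links. It remains to consider a link $(x_1,x_2)$, made in a good round $J$ of a range $R$, that is broken by a split at some $\theta$ when a range $R'$ is opened.

Here $\theta$ is the right end of $R'$ or of one of its buckets. Bundles pass downward only through unpromoted buckets, and a $t$-bundle does not survive a restart of tier $t$. So every range on the chain from $R$ to $R'$ has level at least $\mathrm{level}(J)-2^{h-t}$.

List $x_1$, the values of the elements along the route, and $x_2$. All these numbers lie in $J^+\subseteq R$. Some two consecutive terms lie one below $\theta$ and one at or above it. They correspond either to an edge of $F$, or to a key and its head. Charge the link to that edge or key.

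Fix a charged edge or key, and let $J$ be a round of highest level that charges it, with $R$, $R'$ and $\theta$ as above. Let $J''$ be any good round that charges it, and let $R''$ be its range. By Lemma 6(b), $R''$ equals $R$ or lies inside it.

The range $R''$ contains both terms, and hence contains $\theta-\eta$ and $\theta$. So it intersects $R'$ but does not lie inside a bucket of $R'$. It is therefore on the chain from $R$ to $R'$.

Tier $t$ restarts at the level of $J''$, so only two levels are possible. Lemma 6(b) leaves at most four rounds. Each charges the edge or key at most twice. ∎

Let $B_t$ be the number of $t$-bundles ever created. For $t\ge2$, a $(t-1)$-bundle is present during walks only along a chain of buckets with consecutive levels in one $(t-1)$-block. That block consists of at most two $t$-blocks. This gives the following property.

**R3. Lifetime property.** For $t\ge2$, the rounds in which a given $(t-1)$-bundle is present during walks have at most two $t$-anchors.

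**Lemma 9.** *$B_t=O(tm)$ for $1\le t\le h$.*

**Proof.** Let $D_t$ be the number of splits of $t$-bundles, so that $D_0=0$. Take a $t$-bundle made by grouping $k$ children. Suppose that, while it and its parts exist, the children undergo $k'$ splits and $k''$ of its links are broken.

The children then fall into $k+k'$ pieces. The $k-1-k''$ unbroken links form a forest on these pieces, and each tree lies in one part of the bundle. So the bundle has at most $1+k'+k''$ parts. Summing over bundles and using Lemma 8 gives $D_t\le D_{t-1}+O(m)$. Hence $D_t=O(tm)$.

By Lemma 4, keys become loose $O(m)$ times. So UPDATE makes $O(m)$ $t$-bundles from loose keys.

By Lemma 7, the number of $t$-bundles made by grouping is at most $O(m)$ plus one sixteenth of the number of walks in stages numbered $t$. In such a stage the round is its own $t$-anchor. For $t\ge2$, R3 therefore bounds the number of these walks by $2B_{t-1}$. For $t=1$, the walks of a stage come from useful keys and so start at distinct nodes. Lemma 6(c) bounds their number by $O(m)$.

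Thus $B_1=O(m)$, and $B_t\le B_{t-1}/8+2D_t+O(m)$ for $t\ge2$. The lemma follows. ∎

### 4.3. Counting Segments

A $t$-segment with anchor $P$ is *lost* if it is dissolved and one of its elements is later visited in a good round with $t$-anchor $P$. Lost segments are the ones we may have to build again.

**Lemma 10.** *For each $t$, only $O(m)$ $t$-segments are lost.*

**Proof.** Edge removals dissolve $O(m)$ $t$-segments. By Lemma 6(a), $O(m)$ $t$-segments are dissolved in bad rounds, and $O(m)$ dissolved ones are parts of segments packed in bad rounds.

Let $\sigma$ be any other lost segment, with anchor $P$. Its edges were packed in a good round $J_1$. It was dissolved by EXPOSE$(y)$ in a good round $J_2$ with another $t$-anchor, where $y$ is an element of $\sigma$. One of its elements was then visited in a good round $J_3$ with $t$-anchor $P$. Let $\mathcal B$ be the $t$-block containing the level of $P$.

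We first show that the level of $J_2$ is below $\mathcal B$. The bucket $P$ is open from $J_1$ to $J_3$, so $J_2$ lies inside $P$. Both $J_1$ and $J_2$ visit $y$, so by Lemma 6(b) $J_2$ also lies inside the good range of $J_1$. By R2, every bucket after $P$ on the chain to $J_2$ has a smaller level than $P$. If the level of $J_2$ were in $\mathcal B$, its anchor would thus be $P$, which it is not.

Let $R^*$ be the outermost good range that contains $\mathrm{val}(y)$ and has level below $\mathcal B$. It is open during $J_2$. By R2, no round with anchor $P$ occurs while $R^*$ is open, so $J_3$ occurs after $R^*$ closes. By Lemma 5, elements visited after $R^*$ closes have values beyond $R^*$.

Hence $\sigma$ has an edge $f$ with exactly one end whose value lies in $R^*$. Charge $\sigma$ to $f$. That end is never visited after $R^*$ closes, so $f$ is never again packed under the anchor $P$. Thus $f$ is charged at most once per anchor.

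Both ends of $f$ have values in the range of $J_1$. The innermost good range containing both values therefore has level at most that of $J_1$. It strictly contains $R^*$, so its level is not below $\mathcal B$. Its level thus lies in $\mathcal B$, which means that $f$ determines $\mathcal B$. By Lemma 6(b), at most three anchors charge $f$. ∎

**Lemma 11.** *The number $S_t$ of $t$-segments ever created is $O(tm)$ for $1\le t\le h$.*

**Proof.** A *$t$-run* is a maximal run of $(t-1)$-segments that packing divides into $t$-segments. Before packing, it was a maximal stretch of segments of tier less than $t$ in $W$. Let $E_t$ be the total number of $(t-1)$-segments in all $t$-runs. Then

$$S_t\le E_t/16+(\text{number of }t\text{-runs})+2\,(\text{number of cuts of }t\text{-segments}).\tag{4}$$

Bad rounds contribute $O(m)$ to each term, by Lemma 6(a). We count the contributions of good rounds.

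*The first term.* If a $(t-1)$-segment is packed again under the same $t$-anchor, then its previous parent with that anchor is lost. By Lemma 10 this happens $O(m)$ times. For $t\ge2$, a $(t-1)$-segment is current only within two $t$-blocks. By Lemma 6(b), good rounds pack it under at most six anchors. Hence $E_t\le6S_{t-1}+O(m)$ for $t\ge2$. Lemma 6(c) gives $E_1=O(m)$.

*Runs and cuts.* Fix a $t$-anchor $P$, and consider the walks of stages $i\ge t$ in rounds with this anchor. Only these walks make or cut $t$-segments with anchor $P$. Call an element a *station* if it has been the start of such a walk or an end of such a segment. A station is *free* when it is not the tail of such a segment.

Every $t$-run begins at the start of its walk or at the head of a segment of tier at least $t$. So it begins at a free station, which packing makes nonfree. A cut of a $t$-segment occurs either at the end of a $t$-run, or at a free station that the cut makes nonfree. It therefore suffices to count the occasions on which a station becomes free and is afterwards made nonfree in a good round.

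A free station arises in one of three ways.

1. A walk starts at it for the first time under the anchor $P$. For $t\ge2$, the key of that walk is the least key of a $(t-1)$-bundle, so by R3 this happens at most $2B_{t-1}$ times over all anchors. For $t=1$ it happens $O(m)$ times, by Lemma 6(c).
2. It is the head of a newly packed segment. Every such head is also the tail of a current $t$-segment, unless it is at an ending. Lemma 7 gives $O(m)$ cases.
3. The $t$-segment of which it was the tail is dissolved. If the station is afterwards used in a good round, that segment is lost. Lemma 10 gives $O(m)$ cases.

By Lemma 9, the runs and cuts number $O(tm)$. Now (4) gives $S_1=O(m)$, and $S_t\le\frac38S_{t-1}+O(tm)$ for $t\ge2$. The lemma follows. ∎

### 4.4. The Running Time

**Theorem 1.** *On a word RAM with multiplication, the algorithm finds the distances from $s$ in a directed network with nonnegative integer lengths and $m\ge n\ge4$ in deterministic time $O\big(m\log^2(2+\frac nm\log\log n)\big)$.*

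**Proof.** Properties H1–H3 were verified in Section 2.2 and Lemma 5. Lemma 1 therefore gives correctness.

We next show that inserting or filing a key takes $O(1)$ time. A bucket of width greater than $\eta$ is at most half as wide as its range. A bucket of width $\eta$ holds one key and is never promoted. So there are $O(w+L)=O(w)$ open windows, and a fusion set of their right ends locates a new key.

A useful key released by a round has a head of some scale $k\ge\ell$, so it is less than $T+K^{k+2}$. Any key less than $T$ satisfies the same bound. Such keys occupy $O(K^2)$ pending ticks of each scale. Every other filed key was released at rank 0 by a bucket that is still open, and there are $O(wN_0)$ of these. Hence only $w^{O(1)}$ ticks are pending, and we keep them in a fusion set.

Ticks and cluster operations take $O(mh)$ time, by Lemmas 2 and 3. Locating the pointers to be raised takes $O(mh)$ time. Rebuilding queues takes $O(m)$ time, by Lemma 4.

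An $h$-bundle is pulled at most once, because tier $h$ restarts in every round. So there are $O(m+B_h)=O(mh)$ queue insertions, pulled items, windows and rounds. Each iteration of the main loop executes a tick, or opens or closes a window, except possibly the first.

The remaining work is $O(h)$ per round and $O(1)$ per walk, bundle and segment, the deletion of a bundle or segment being charged to its creation. The walks were counted in the proof of Lemma 9. By Lemmas 9 and 11 the total is

$$O\Big(mh^2+\sum_{t=1}^h(B_t+S_t)\Big)=O(mh^2).$$

Finally, $\log\log m=O(\log\log n)$ if $m\le n^2$, and $h=O(1)$ otherwise. ∎

## 5. An Improvement for Small Arc Lengths

When $C<n$, we can replace $\log\log n$ by $\log\log C$. We divide the distances into intervals of width about $C$. An interval with many arcs pays for the bucket array of Dial [1969], and an interval with few arcs is a small instance of Theorem 1.

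In this section we use the original lengths. Let $\Delta$ be the least power of 2 greater than $C$. Phase $k=0,1,\dots$ labels the nodes with distances in $[k\Delta,(k+1)\Delta)$.

The only seed of phase 0 is $s$, with offset 0. The seeds of a later phase are the unlabeled heads of arcs leaving the nodes labeled in the previous phase. The offset of a seed $v$ is the least value of $d(u)+c_{(u,v)}-k\Delta$ over these arcs, and it lies in $[0,\Delta)$. We stop when there are no seeds.

In phase $k$ we apply Lemma A1 to the network of unlabeled nodes, obtaining a set $U_k$. We form $G_k$ from $G[U_k]$ by adding a new source, joined to each seed by an arc whose length is the offset. The nodes of $U_k$ at distance less than $\Delta$ in $G_k$ are exactly those to be labeled, and adding $k\Delta$ gives their distances in $G$.

Let $G_k$ have $n_k$ nodes and $m_k$ arcs, padded so that $m_k\ge n_k\ge4$. If $m_k\ge\Delta$, Dial's algorithm finds the distances below $\Delta$ in $O(m_k)$ time. Otherwise we apply Theorem 1, and in this case $\log\log n_k=O(\lambda)$.

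A node lies in the set $\{\delta<2\Delta\}$ of at most two phases. So Lemma A1 takes $O(m)$ time in total, $\sum m_k=O(m)$, and $\sum n_k=O(n)$. Put $\rho=2+n\lambda/m$. For $z\ge0$ we have $2+z\le\rho(2+z/\rho)$, and hence $\log^2(2+z)=O(\log^2\rho+z/\rho)$. Therefore

$$\sum_k m_k\log^2\Big(2+\frac{n_k\lambda}{m_k}\Big)=O\Big(m\log^2\rho+\frac{n\lambda}{\rho}\Big)=O(m\log^2\rho).$$

Using Theorem 1 directly when $C\ge n$, we obtain our main result.

**Theorem 2.** *On a word RAM with multiplication, the shortest path problem in a directed network with $n$ nodes, $m\ge n$ arcs and integer lengths in $[0,C]$ can be solved deterministically in*

$$O\left(m\log^2\Big(2+\frac nm\log\log\big(4+\min\{n,C\}\big)\Big)\right)$$

*time.* ∎

## 6. Conclusions and Open Questions

Since $\log^2(2+z)=O(1+z)$, the bound of Theorem 2 is always $O(m+n\lambda)$. It is $o(n\lambda)$ whenever $m=o(n\lambda)$. For sparse networks it is $O(n(\log\log\log n)^2)$, for any nonnegative integer lengths that fit in a word. The constants are large, and we make no claim of practical efficiency or of linear space.

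The bound is not linear for sparse networks. It becomes linear at the same density as that of Thorup [2004], and it remains open whether linear time is possible at all densities.

One factor of $h$ in our bound is the number of tiers. The other enters in Lemma 9, because one edge of $F$ may lie on routes of every tier. A grouping rule that put each edge on only $O(1)$ routes at a time might remove this second factor.

## Appendix

The *volume* of a set of nodes is its size plus the number of arcs of $G$ whose tails lie in it.

**Lemma A1.** *Let $H$ be a subnetwork of $G$ whose nodes and arcs can be recognized in $O(1)$ time, and let $\Delta\ge1$ be a power of 2. Let distinct seeds have integer offsets in $[0,\Delta)$, and define $\delta$ as in Section 1.2. Then a set $U$ with $\{\delta<\Delta\}\subseteq U\subseteq\{\delta<2\Delta\}$ can be found in time proportional to the volume of $\{\delta<2\Delta\}$.*

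**Proof.** For $f=1,2,4,\dots$ make the following attempt. Read each length or offset $z$ as $\lfloor zf/\Delta\rfloor$. Run Dial's algorithm with $f$ buckets to scan the nodes of rounded distance less than $f$. Abandon the attempt if it needs more than $f$ steps, where a step enters a seed, scans a node or examines an arc. An attempt takes $O(f)$ time.

Let $U$ be the set of nodes scanned in the first completed attempt. A node with $\delta<\Delta$ has rounded distance less than $f$, so it lies in $U$.

In any attempt, the rounded distance of a scanned node is a sum of at most $f$ terms. Each term has a rounding error of less than $\Delta/f$ in the original units. So every scanned node has $\delta<2\Delta$. In particular, an attempt is completed once $f$ is at least twice the stated volume. ∎

**Lemma A2.** *Let $\mu\ge4$. There is a queue for at most $\mu^3/4$ insertions of distinct keys whose operation PULL, applied when the queue is nonempty, returns a number $r$ and removes all keys less than $r$. The number removed is between 1 and $4\mu^2$. The total time is proportional to the number of insertions.*

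**Proof.** New keys enter a buffer. When the buffer holds $\mu^2$ keys, we turn them into a *batch*. We partition them by F2 and join consecutive sets into *piles* of between $\mu$ and $2\mu$ keys, the last possibly smaller. Each pile records its maximum. There are at most $\mu/4$ batches.

If there are at most $\mu$ piles, PULL removes all keys and returns $r=\infty$. At most $3\mu^2$ keys are removed.

Otherwise PULL selects the $\mu$ piles with the smallest maxima, finding each by inspecting the first unselected pile of every batch. Let $r$ be the largest selected maximum plus $\eta$. Every key less than $r$ lies in a selected pile, in the buffer, or in the first unselected pile of a batch. These contain at most $4\mu^2$ keys, so the operation takes $O(\mu^2)$ time.

Only the first and last piles of a batch can have fewer than $\mu$ keys. Hence at least $\mu^2/2$ keys are removed, and they pay for the operation. ∎
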